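\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\osc}{\operatorname{osc}}

\title{\bf Resampled distributionally robust MPC:\\ the optimal horizon exponent for i.i.d.\ disturbances\\ and convex piecewise affine costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
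\maketitle

\begin{abstract}
We study Wasserstein distributionally robust Model Predictive Control of an unknown linear system with $n$ states and i.i.d.\ light-tailed disturbances, given $N$ recorded trajectories of length $T$ and a model with an error bound. Micheli, Summers and Lygeros certify the expected cost and a Conditional Value-at-Risk constraint with a radius made of a model-error term and a sampling term of order $N^{-1/(nT)}$. We show that with their center no radius below order $\sqrt{T/N}$ is valid in general, and that a center built by resampling one-step residuals overcomes this limit. For convex piecewise affine cost and constraint functions and fixed state and input dimensions, our sampling term is of order $\kappa\,T^{(1/2-2/n)_+}N^{-1/2}$ up to logarithms, where $\kappa$ bounds the gain from disturbances to states. No data-driven method can improve the exponent of $T$. The power of $T$ disappears for all convex Lipschitz functions if $n\le4$, and for stagewise piecewise affine functions with a fixed number of pieces per stage in every dimension. In the piecewise affine case the guarantees are attained by a convex program of polynomial size.
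\end{abstract}

\section{Introduction}
In Model Predictive Control (MPC), each input is chosen by optimizing a prediction of the next $T$ states. If the dynamics and the disturbance distribution are learned from data, the predicted cost and risk tend to be optimistic, and a longer horizon gives the optimizer more errors to exploit. Robust MPC~\cite{mayne} prevents this by planning against a bounded uncertainty set, and scenario MPC~\cite{calafiore} by drawing many samples from the true distribution. Distributionally Robust MPC (DRMPC) plans against a ball of distributions around an estimate. Its conservatism depends on how small a radius can be justified.

Building on \cite{mek,kannan}, Micheli, Summers and Lygeros~\cite{msl} center a Wasserstein ball on $N$ predicted trajectories, one for each recorded trajectory. Their finite sample guarantee \cite[Theorem~7]{msl} uses a radius with two terms. One accounts for the model error. The other accounts for sampling and, following~\cite{fg}, is of order $N^{-1/(nT)}$, where $n$ is the state dimension. In the extensions to feedback policies~\cite{mtl} and to input-output data~\cite{urkmez}, the exponent of $N$ also deteriorates with the horizon.

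Two lines of work reduce this dependence. The first controls only the losses that the decisions can produce \cite{gao,kannan,fang}. For light tails, covering the decision set gives radii of order $\sqrt{d/N}$ up to logarithms, where $d$ is the number of decision variables. In MPC, $d$ is proportional to $T$. The second uses independence and places a Wasserstein ball around each factor of a product distribution \cite{chaouach,kharitenko}. It inherits the Wasserstein convergence rate in the dimension of one factor. To our knowledge, neither approach determines how the best possible guarantee depends on the horizon.

In this paper we determine this dependence, up to logarithms. We pool the $NT$ one-step residuals and center the ball on the predictions obtained by resampling them. Let $m$ be the number of inputs, let $\kappa$ be a computable bound on the gain from disturbances to states, and set
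\[
\chi:=\Big(\frac12-\frac2n\Big)_+ .
\]
For i.i.d.\ light-tailed disturbances, Theorem~\ref{thm:main} certifies the cost and the constraint for all decisions at once, with a model-error term and the following sampling term:
\begin{equation}\label{eq:rates}
\varepsilon_2=\tilde O\Big(\frac{\kappa}{\sqrt N}\Big)\times
\begin{cases}
(NT)^{\chi} & \text{for convex Lipschitz functions},\\
\min\{mT,NT\}^{\chi} & \text{for convex piecewise affine functions},\\
(q_0\kappa^2)^{\chi} & \text{for stagewise ones with $q_0$ pieces per stage}.
\end{cases}
\end{equation}
The last class contains $\ell_1$ tracking costs and joint polytopic state constraints. The true gain of a stable system is bounded in $T$, and $\chi=0$ for $n\le4$. A Conditional Value-at-Risk (CVaR) constraint of level $\beta$ is tightened in proportion to $\beta^{-1/2}$, against $\beta^{-1}$ in~\cite{msl}. Theorems~\ref{thm:center} and~\ref{thm:lower} show, even for known dynamics, that the center of~\cite{msl} can require a radius of order $\sqrt{T/N}$ however it is calibrated, and that no method improves the exponent $\chi$ or the factor $\beta^{-1/2}$.

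We use two hypotheses that the proof of \cite[Theorem~7]{msl} does not. The disturbances must be independent over time. The cost and constraint must be convex and Lipschitz in the states, as they are in the tractable formulation \cite[Theorem~8]{msl}. Our ball need not contain the true distribution. We claim no optimality for the model-error term, the logarithms, or the dependence on $\kappa$.

Several ingredients are known. Resampling residuals is the residual bootstrap~\cite{freedman}, and learning with products of empirical measures is studied in \cite{guo,holzman} and, for inventory control, in~\cite{xie}. The exponent $2/n$ and the threshold $n=4$ come from the metric entropy of convex functions~\cite{bronshtein}, as they do in empirical optimal transport~\cite{chizat}. The good behavior of convex Lipschitz functions under products is familiar from weak transport inequalities~\cite{marton,gozlan}, which motivated our approach. The main steps here are a one-step deviation bound proportional to the root mean square gradient (Lemma~\ref{lem:onestep}) and its transfer to the $T$-step CVaR at the price of a factor $\sqrt{T/\beta}$ (Lemma~\ref{lem:tensor}).

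\textit{Outline:} Section~\ref{sec:problem} defines the resampled DRMPC problem. Section~\ref{sec:main} proves the guarantee and gives a tractable formulation. Section~\ref{sec:examples} contains examples and lower bounds, and Section~\ref{sec:conclusions} lists what remains open.

\textit{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, $\|v\|_W^2:=v^\top Wv$, and $(s)_\pm:=\max\{\pm s,0\}$. We write $P\phi:=\int\phi\,dP$. The closed unit ball of $\R^n$ is $\BB$, and $\osc\phi:=\sup_\BB\phi-\inf_\BB\phi$. For convex $\phi$, $|\nabla\phi|(\zeta)$ is the smallest norm of a subgradient at $\zeta$. The notation $\tilde O$ hides constants that depend on $n$ and on the tail parameters, and powers of the logarithms of $N$, $T$, $\kappa$, $1/\alpha$, $1/\beta$ and the number of affine pieces.

\section{Problem formulation}\label{sec:problem}
The system is
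\[
x_{k+1}=\bar Ax_k+\bar Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m .
\]
The state is measured and the $w_k$ are i.i.d.\ with law $\PP_w$. Both $\bar\Theta:=[\bar A\ \bar B]$ and $\PP_w$ are unknown. Stack $\by=(x_1,\dots,x_T)$, $\bu=(u_0,\dots,u_{T-1})$, $\bw=(w_0,\dots,w_{T-1})$ and $\bz=(x_0,\bu)$. Then
\[
\by=\bar L\bz+\bar H\bw,\qquad \bar H=(I-Z\otimes\bar A)^{-1},
\]
where $\bar L\bz$ is the disturbance-free response and $Z$ is the $T\times T$ down-shift matrix. Let $\PP_{\by|\bz}$ be the law of $\by$. The gain $\bar\kappa:=\|\bar H\|$ satisfies $1\le\bar\kappa\le\sum_{k<T}\|\bar A^k\|$. We do not assume stability.

\begin{Definition}[Conditional Value-at-Risk]
For $\beta'\in(0,1]$ and an integrable random variable $X$,
\[
\rho_{\beta'}(X):=\inf_{t\in\R}\big\{t+\E(X-t)_+/\beta'\big\}.
\]
We write $\rho^{\QQ}_{\beta'}(f)$ when $X=f(\by)$ and $\by\sim\QQ$.
\end{Definition}
Thus $\rho_1$ is the expectation. For $\beta'<1$ the infimum is attained at the smallest $t$ with $\PP\{X>t\}\le\beta'$. Moreover, $\rho_{\beta'}(X)=\max\{\E[UX]:0\le U\le1/\beta',\ \E U=1\}$; see~\cite{sdr}. Every such $U$ has $\E U^2\le1/\beta'$, so
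\begin{equation}\label{eq:lip}
|\rho_{\beta'}(X)-\rho_{\beta'}(Y)|\le\min\Big\{\E|X-Y|/\beta',\ \sqrt{\E|X-Y|^2/\beta'}\Big\}.
\end{equation}

Fix $\alpha,\beta\in(0,1)$. As in~\cite{msl}, the ideal control problem at time $\tau$ is
\begin{equation}\label{eq:true}
\bar J_\tau:=\inf_{\bz\in\mathcal Z_\tau}\{\bar J(\bz):\bar C(\bz)\le0\},\qquad
\bar J(\bz):=\rho_1^{\PP_{\by|\bz}}(h(\cdot,\bz)),\quad \bar C(\bz):=\rho_\beta^{\PP_{\by|\bz}}(g(\cdot,\bz)),
\end{equation}
where $\mathcal Z_\tau$ fixes the initial state and constrains the inputs.

\begin{Assumption}\label{ass:convex}
For $f\in\{h,g\}$ and every $\bz$, the function $f(\cdot,\bz)$ is convex and Lipschitz on $\R^{nT}$. Its smallest Lipschitz constant, which may depend on $\bz$, is denoted by $\lambda_f$.
\end{Assumption}

\begin{Definition}\label{def:pa}
A function $f$ is convex piecewise affine of size $q$ if, for a partition of $\{1,\dots,q\}$ into groups $I_r$,
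\[
f(\by,\bz)=\sum_r\max_{j\in I_r}\,(a_j^\top\by+b_j^\top\bz+c_j).
\]
It is stagewise of width $q_0\ge1$ if, in addition, each $a_j^\top\by$ involves at most one of the states $x_1,\dots,x_T$, and each state appears in at most $q_0$ pieces.
\end{Definition}
A single group gives the class of \cite[Theorem~8]{msl}. In Definition~\ref{def:pa}, $\lambda_f$ is the largest norm of a sum $\sum_ra_{j_r}$ with $j_r\in I_r$. It does not depend on $\bz$, and
\begin{equation}\label{eq:slopes}
\|a_j-a_{j'}\|\le2\lambda_f\quad\text{whenever $j$ and $j'$ are in the same group.}
\end{equation}

\subsection{The resampled predictions}
We read the $N$ recorded trajectories as $M:=NT$ transitions
\[
x_+^i=\bar\Theta v^i+w^i,\qquad v^i=(x^i,u^i),\qquad i=1,\dots,M,
\]
with $w^1,\dots,w^M$ i.i.d.\ from $\PP_w$. The inputs may be generated by feedback, and the trajectories may be consecutive parts of one experiment.

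\begin{Assumption}\label{ass:model}
We are given an estimate $\hat\Theta=[\hat A\ \hat B]$, a matrix $V\succ0$ and a number $\gamma\in[0,\infty]$, all of which may depend on the data, such that
\[
\PP\big\{\|(\bar\Theta-\hat\Theta)V^{1/2}\|\le\gamma\big\}\ge1-\alpha/2 .
\]
\end{Assumption}
The value $\gamma=\infty$ means that no certificate is issued. Assumption~\ref{ass:model} follows from \cite[Assumption~2]{msl}: take $V=I$, and let $\hat\Theta$ be the top left $n\times(n+m)$ block of the multi-step predictor given there. Lemma~\ref{lem:ls} shows how to satisfy it from the recorded data alone.

Define the residuals $\hat w^i:=x_+^i-\hat\Theta v^i$. For an index sequence $\bi=(i_0,\dots,i_{T-1})\in\{1,\dots,M\}^T$, simulate
\begin{equation}\label{eq:sim}
\hat x_0=x_0,\qquad \hat v_k=(\hat x_k,u_k),\qquad \hat x_{k+1}=\hat\Theta\hat v_k+\hat w^{i_k}.
\end{equation}
The resulting trajectory is $\hat\by^{\bi}(\bz)=\hat L\bz+\hat H(\hat w^{i_0},\dots,\hat w^{i_{T-1}})$, with $\hat L$ and $\hat H$ built from $\hat\Theta$. Our center $\hat\PP(\bz)$ is the law of $\hat\by^{\bi}(\bz)$ for uniformly distributed $\bi$.

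\subsection{The distributionally robust formulation}
Let $\mathcal B^\varepsilon(\QQ_0)$ be the $1$-Wasserstein ball of radius $\varepsilon$ around $\QQ_0$. It consists of the laws on $\R^{nT}$ that can be coupled with $\QQ_0$ at expected distance at most $\varepsilon$. Given a radius function $\varepsilon(\bz)$, define
\[
\hat J^{DR}(\bz):=\sup_{\QQ\in\mathcal B^{\varepsilon(\bz)}(\hat\PP(\bz))}\rho_1^\QQ(h(\cdot,\bz)),\qquad
\hat C^{DR}(\bz):=\sup_{\QQ\in\mathcal B^{\sqrt\beta\,\varepsilon(\bz)}(\hat\PP(\bz))}\rho_\beta^\QQ(g(\cdot,\bz)).
\]
Note the smaller ball in the constraint. The controller solves
\begin{equation}\label{eq:dr}
\min_{\bz\in\mathcal Z_\tau}\ \hat J^{DR}(\bz)\quad\text{s.t.}\quad\hat C^{DR}(\bz)\le0 .
\end{equation}
Both suprema are evaluated by a standard identity; compare \cite[Theorem~6.3]{mek}.

\begin{Lemma}\label{lem:reg}
If $\QQ_0$ has finite support and $f$ is convex with smallest Lipschitz constant $\lambda$, then
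\[
\sup_{\QQ\in\mathcal B^\varepsilon(\QQ_0)}\rho^\QQ_{\beta'}(f)=\rho^{\QQ_0}_{\beta'}(f)+\lambda\varepsilon/\beta' .
\]
\end{Lemma}
\begin{proof}
The inequality ``$\le$'' follows from \eqref{eq:lip}. For the converse, choose a probability measure $\mu\le\QQ_0/\beta'$ with $\mu f=\rho_{\beta'}^{\QQ_0}(f)$, an atom $\by_0$ of $\mu$, and a unit vector $e$. Moving a small mass $\vartheta$ of $\QQ_0$ from $\by_0$ to $\by_0+\varepsilon e/\vartheta$ gives a law $\QQ$ in the ball. Moving mass $\vartheta/\beta'$ of $\mu$ in the same way gives a probability measure dominated by $\QQ/\beta'$. Hence
\[
\rho^\QQ_{\beta'}(f)\ge\mu f+\vartheta\,[f(\by_0+\varepsilon e/\vartheta)-f(\by_0)]/\beta' .
\]
If $e=p/\|p\|$ for a nonzero subgradient $p$ of $f$ at any point, the limit of the last term as $\vartheta\to0$ is at least $\|p\|\varepsilon/\beta'$. The supremum of the norms of the subgradients is $\lambda$.
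\end{proof}

\section{Main results: finite sample guarantees}\label{sec:main}
Our goal is a radius for which $\hat J^{DR}$ and $\hat C^{DR}$ are tight upper bounds on $\bar J$ and $\bar C$. We use the following tail condition. It is implied by \cite[Assumption~4]{msl}, because $w_0$ is the first block of $\bar H\bw$.

\begin{Assumption}[Light tails]\label{ass:tail}
For known constants $\mathsf a\ge1$, $\mathsf b>0$ and $\mathcal E<\infty$, we have $\E\exp(\mathsf b\|w\|^{\mathsf a})\le\mathcal E$.
\end{Assumption}
Set
\[
R:=\big(\mathsf b^{-1}\log(4M\mathcal E/\alpha)\big)^{1/\mathsf a},\qquad K:=\lceil\log_2(4M/\beta)\rceil\ge3 .
\]
Since $\mathsf bR^{\mathsf a}\ge1$, Markov's inequality gives $\PP\{\|w\|>R(1+s)\}\le\alpha e^{-s}/(4M)$ for $s\ge0$. Therefore
\begin{equation}\label{eq:R}
\PP\Big\{\max_{i\le M}\|w^i\|>R\Big\}\le\frac\alpha4,\qquad \E(\|w\|-R)_+^2\le\frac{R^2}M .
\end{equation}
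Only \eqref{eq:R} is used below, so for bounded disturbances $R$ may be any positive bound on $\|w\|$. Let $\pi$ be the projection onto $R\BB$.

As in \cite{kannan,msl}, we pass through an intermediate distribution. Let $\bar\PP(\bz)$ be the law of
\[
\bar\by^{\bi}(\bz):=\bar L\bz+\bar H(w^{i_0},\dots,w^{i_{T-1}})
\]
for uniform $\bi$. We first compare $\hat\PP(\bz)$ with $\bar\PP(\bz)$, and then $\bar\PP(\bz)$ with $\PP_{\by|\bz}$.

\subsection{The model error}
With $\gamma':=\gamma\|V^{-1/2}\|$, define the computable quantities
\begin{equation}\label{eq:kappa}
\kappa:=\|\hat H\|\sum_{j=0}^{T-1}(\gamma'\|\hat H\|)^j,\qquad
\sigma(\bz):=\Big(\sum_{k=0}^{T-1}\E_{\bi}\|\hat v_k-v^{i_k}\|_{V^{-1}}^2\Big)^{1/2}.
\end{equation}
The mean of $\hat v_k-v^{i_k}$ is affine in $\bz$. Its covariance does not depend on $\bz$ and follows from the Lyapunov recursion for \eqref{eq:sim}. So $\sigma$ is the Euclidean norm of an affine function of $\bz$ with $(n+m)T+1$ entries.

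\begin{Lemma}\label{lem:model}
On the event of Assumption~\ref{ass:model}, $\bar\kappa\le\kappa$ and, for all $\bz$,
\[
\big(\E_{\bi}\|\bar\by^{\bi}(\bz)-\hat\by^{\bi}(\bz)\|^2\big)^{1/2}\le\kappa\gamma\,\sigma(\bz).
\]
If in addition $\gamma'\bar\kappa\le1/4$, then $\kappa\le2\bar\kappa$.
\end{Lemma}
\begin{proof}
We have $\|\bar A-\hat A\|\le\gamma'$ and $\bar H=(I-X)^{-1}\hat H$, where $X=\hat H(Z\otimes(\bar A-\hat A))$ is strictly block lower triangular. The Neumann series has $T$ terms and gives $\bar\kappa\le\kappa$. If $\gamma'\bar\kappa\le1/4$, exchanging the two models gives $\|\hat H\|\le4\bar\kappa/3$. Then $\gamma'\|\hat H\|\le1/3$ and $\kappa\le2\bar\kappa$.

Let $\Delta=\bar\Theta-\hat\Theta$, so that $\hat w^i=w^i+\Delta v^i$. The difference $e_k$ between the states of $\bar\by^{\bi}$ and $\hat\by^{\bi}$ satisfies $e_0=0$ and
\[
e_{k+1}=\bar Ae_k+\Delta(\hat v_k-v^{i_k}).
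\]
Thus $\|\bar\by^{\bi}-\hat\by^{\bi}\|^2\le\bar\kappa^2\gamma^2\sum_k\|\hat v_k-v^{i_k}\|^2_{V^{-1}}$. Average over $\bi$.
\end{proof}

The next lemma is a routine consequence of the self-normalized bound of~\cite{aps}.

\begin{Lemma}\label{lem:ls}
Let Assumption~\ref{ass:tail} hold, and let each $w^i$ be independent of $(v^1,w^1,\dots,v^{i-1},w^{i-1},v^i)$. Put $\tilde v^i=(v^i,1)$ and $G=\sum_i\tilde v^i\tilde v^{i\top}$, and let $\bar v$ be the average of the $v^i$. If $G\succeq I$, let $\hat\Theta$ be the slope of the least-squares regression of $x^i_+$ on $v^i$ with an intercept, and set
\[
V=\sum_i(v^i-\bar v)(v^i-\bar v)^\top,\qquad \gamma^2=4nR^2\log\big(4n\sqrt{\det(I+G)}/\alpha\big).
\]
Otherwise set $\hat\Theta=0$, $V=I$ and $\gamma=\infty$. Then Assumption~\ref{ass:model} holds.
\end{Lemma}
\begin{proof}
Each coordinate of $\pi(w^i)-\E\pi(w)$ is centered and lies in an interval of length $2R$, so it is $R$-sub-Gaussian given the past and $v^i$. Let $Y_c=\sum_i\tilde v^i(\pi(w^i)-\E\pi(w))_c$. For such sums, \cite[Theorem~1]{aps} states that
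\[
\|Y_c\|^2_{(I+G)^{-1}}\le2R^2\log\big(\sqrt{\det(I+G)}/\delta\big)
\]
with probability at least $1-\delta$. Take $\delta=\alpha/(4n)$. By \eqref{eq:R}, with probability at least $1-\alpha/2$ this holds for $c=1,\dots,n$, and $\pi(w^i)=w^i$ for all $i$.

Suppose that this event occurs and $G\succeq I$, so that $G^{-1}\preceq2(I+G)^{-1}$. The least-squares error $\tilde\Delta$ in $[\bar\Theta\ \ \E\pi(w)]$ satisfies $\operatorname{tr}(\tilde\Delta G\tilde\Delta^\top)=\sum_c\|Y_c\|^2_{G^{-1}}\le\gamma^2$. Finally, $V\succ0$ is the Schur complement of the last entry of $G$, so $\Delta V\Delta^\top\preceq\tilde\Delta G\tilde\Delta^\top$.
\end{proof}

\subsection{The sampling error}
We begin with functions of a single disturbance, for which we need the following entropy bound.

\begin{Lemma}[Bronshtein~\cite{bronshtein}]\label{lem:bron}
There is a constant $C_n\ge1$, depending only on $n$, with the following property. For $0<\delta\le1$, the convex $1$-Lipschitz functions on $\R^n$ that map $\BB$ into $[0,2]$ can be partitioned into at most $\exp(C_n\delta^{-n/2})$ sets of diameter at most $\delta$ in the supremum norm on $\BB$.
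\end{Lemma}

We say that a family $\Phi$ of functions has \emph{complexity at most} $D\in[1,\infty]$ if it can be partitioned into at most $e^D$ cells such that $\osc(\phi-\phi')\le4^{-K}$ within each cell. Every family has complexity at most $\infty$. Define the nondecreasing function
\[
\Gamma(D):=\sum_{j=1}^K2^{-j}\sqrt{\min\{2C_n2^{(j+1)n/2},\,D,\,M\}}+\sqrt{\log(32K^2/\alpha)} .
\]
The sum is bounded for $n\le3$ and is $O(K)$ for $n=4$. For $n\ge5$, split it where $2^{jn/2}$ reaches $\min\{D,M\}$ and sum the two geometric series. In all cases
\begin{equation}\label{eq:Gamma}
\Gamma(D)=\tilde O\big(\min\{D,M\}^{\chi}\big).
\end{equation}
The sum is also at most $\sqrt D$, a bound that does not involve $C_n$.

\begin{Lemma}\label{lem:onestep}
Let $P$ be a law on $\BB$ and $P_M$ the empirical law of $M$ independent samples from it. Let $\Phi$ be a deterministic family of convex $1$-Lipschitz functions on $\R^n$ of complexity at most $D$. With probability at least $1-\alpha/8$, every $\phi\in\Phi$ satisfies
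\[
|(P-P_M)\phi|\le14\,\Gamma(D)\sqrt{\frac KM}\,\sqrt{(P+P_M)|\nabla\phi|^2}+2^{2-K}.
\]
\end{Lemma}
\begin{proof}
We split $\phi$ into layers according to its slope and apply chaining~\cite{vdvw} to each layer. Constants do not affect the claim, so assume $\min_\BB\phi=0$.

\emph{Step 1: layers.} For $l=0,\dots,K$ let
\[
\phi_l(\zeta):=\min_{\zeta'\in\BB}\{\phi(\zeta')+2^{-l}\|\zeta-\zeta'\|\}.
\]
This function is convex and $2^{-l}$-Lipschitz on $\R^n$, and $2^l\phi_l$ maps $\BB$ into $[0,2]$. On $\BB$ we have $\phi_0=\phi$ and $0\le\phi_{l-1}-\phi_l\le2^{1-l}$. If $\zeta\in\BB$ and $|\nabla\phi|(\zeta)\le2^{-l}$, the subgradient inequality gives $\phi_l(\zeta)=\phi_{l-1}(\zeta)=\phi(\zeta)$. Consequently $\psi^l:=2^{l-1}(\phi_{l-1}-\phi_l)$, regarded as a function on $\BB$, takes values in $[0,1]$ and vanishes outside $\Omega_l:=\{|\nabla\phi|>2^{-l}\}$. With $\mu_l:=(P+P_M)(\Omega_l)$,
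\begin{equation}\label{eq:layers}
\phi=\sum_{l=1}^K2^{1-l}\psi^l+\phi_K,\qquad \osc\phi_K\le2^{1-K},\qquad \sum_{l=1}^K4^{-l}\mu_l\le\frac43(P+P_M)|\nabla\phi|^2 .
\end{equation}

\emph{Step 2: partitions.} Fix $l$ and let $1\le j\le K$. The family $\{\psi^l:\phi\in\Phi\}$ has a partition into at most $e^{E_j}$ cells of supremum-norm diameter at most $2^{-j}$, where
\[
E_j:=\min\{2C_n2^{(j+1)n/2},D\}.
\]
For the first bound, apply Lemma~\ref{lem:bron} with $\delta=2^{-j-1}$ to both $2^{l-1}\phi_{l-1}$ and $2^l\phi_l$. For the second, note that each difference $\phi_l-\phi_l'$ takes values between the infimum and the supremum of $\phi-\phi'$ on $\BB$. Hence $|\psi^l-\psi'^{\,l}|\le2^{l-1}\osc(\phi-\phi')\le2^{-K}$ within a cell of $\Phi$.

Let $\psi^l_j$ be the pointwise infimum of the level-$j$ cell containing $\psi^l$, and let $\psi^l_0=0$. These functions are Lipschitz and satisfy $0\le\psi^l_j\le\psi^l\le\psi^l_j+2^{-j}$. In particular, they vanish outside $\Omega_l$. So the functions $U_\pm:=2^{j-1}(\psi^l_j-\psi^l_{j-1})_\pm$ satisfy $U_++U_-\le\mathbf 1_{\Omega_l}$. For given $l$ and $j$, they range over a deterministic set of at most $2e^{2E_j}$ functions.

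\emph{Step 3: concentration.} For a fixed function $U$ with values in $[0,1]$, \cite[Theorem~1]{hoeffding} bounds $\PP\{P_MU\ge s\}$ for $s\ge PU$, and $\PP\{P_MU\le s\}$ for $s\le PU$, by $\exp(-M\,\mathrm{kl}(s,PU))$. Here $\mathrm{kl}$ is the relative entropy of two Bernoulli laws, and comparison with the Hellinger distance gives $\mathrm{kl}(s,s')\ge(\sqrt s-\sqrt{s'})^2$. Hence, with probability at least $1-2e^{-\Lambda}$,
\[
|\sqrt{PU}-\sqrt{P_MU}|\le\sqrt{\min\{\Lambda,M\}/M}.
\]
Take $\Lambda_j=2E_j+\log(32K^2/\alpha)$. A union bound over $l$, $j$ and the functions $U_\pm$ has total failure probability at most $\alpha/8$. On the remaining event, multiply by $\sqrt{PU_\pm}+\sqrt{P_MU_\pm}$ and add the two signs. The four square roots sum to at most $2\sqrt{\mu_l}$, so
\[
|(P-P_M)(\psi^l_j-\psi^l_{j-1})|\le2^{2-j}\sqrt{\mu_l\min\{\Lambda_j,M\}/M}.
\]
Summing over $j$ and using $0\le\psi^l-\psi^l_K\le2^{-K}$, we get
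\[
|(P-P_M)\psi^l|\le4\sqrt2\,\Gamma(D)\sqrt{\mu_l/M}+2^{-K}.
\]
Insert this in \eqref{eq:layers}, and use $\sum_l2^{-l}\sqrt{\mu_l}\le(K\sum_l4^{-l}\mu_l)^{1/2}$ and $8\sqrt{8/3}\le14$.
\end{proof}

We now pass to $T$ steps. For $F:\R^{nT}\to\R$, a time $k$ and $\omega\in\BB^T$, the \emph{section} of $F$ at $(k,\omega)$ is the function of the $k$-th block obtained by freezing the other blocks at their values in $\omega$. A bound that uses only the Lipschitz constant of each section loses a factor $T$. We avoid this loss by changing all factors of the product measure simultaneously, as in the Margulis--Russo formula~\cite{russo}. The squared gradients of the sections are then integrated against one measure, and their sum is at most one.

\begin{Lemma}\label{lem:tensor}
Let $P,Q$ be laws on $\BB$ and let $F:\R^{nT}\to\R$ be convex and $1$-Lipschitz. Suppose that, for every $t\in\R$, every section $\phi$ of $(F-t)_+$ satisfies
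\[
|(P-Q)\phi|\le\eta\sqrt{(P+Q)|\nabla\phi|^2}+\eta' .
\]
Then, for all $\beta'\in(0,1]$,
\[
\big|\rho_{\beta'}^{P^{\otimes T}}(F)-\rho_{\beta'}^{Q^{\otimes T}}(F)\big|\le2\sqrt2\,\eta\sqrt{T/\beta'}+T\eta'/\beta' .
\]
\end{Lemma}
\begin{proof}
Let $P_s=(1-s)P+sQ$, let $\E_s$ denote expectation over $\omega\sim P_s^{\otimes T}$, and let $\mathcal I$ be the compact interval $F(\BB^T)$. Put
\[
W(s,t)=t+\E_s(F-t)_+/\beta',\qquad r(s)=\min_{t\in\mathcal I}W(s,t)=\rho_{\beta'}^{P_s^{\otimes T}}(F).
\]
The minimum is attained at some $t_s$ with $P_s^{\otimes T}\{F>t_s\}\le\beta'$; for $\beta'=1$ take $t_s=\min\mathcal I$. The function $W$ is a polynomial in $s$ of degree at most $T$, with coefficients bounded on $\mathcal I$. Hence $r$ is Lipschitz.

Let $s\in(0,1)$ be a point at which $r$ is differentiable. Since $r\le W(\cdot,t_s)$ with equality at $s$, the product rule gives
\[
r'(s)=\partial_sW(s,t_s)=\frac1{\beta'}\sum_k\E_s\big[(Q-P)\phi_{k,\omega}\big],
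\]
where $\phi_{k,\omega}$ is the section of $(F-t_s)_+$ at $(k,\omega)$.

The function $(F-t_s)_+$ has a subgradient of norm at most $\mathbf 1\{F(\omega)>t_s\}$ at $\omega$. The $k$-th block of that subgradient is a subgradient of $\phi_{k,\omega}$ at $\omega_k$. Since $\phi_{k,\omega}$ does not depend on $\omega_k$,
\[
\sum_k\E_s\big[P_s|\nabla\phi_{k,\omega}|^2\big]=\E_s\sum_k|\nabla\phi_{k,\omega}|^2(\omega_k)\le\beta' .
\]
Also $P+Q\le P_s/\min\{s,1-s\}$. The hypothesis and the Cauchy--Schwarz inequality now yield
\[
|r'(s)|\le\frac1{\beta'}\Big(\eta\sqrt{\frac{T\beta'}{\min\{s,1-s\}}}+T\eta'\Big).
\]
Integrate, using $\int_0^1\min\{s,1-s\}^{-1/2}ds=2\sqrt2$.
\end{proof}

It remains to bound the complexity of the sections that arise in the control problem. For $f\in\{h,g\}$ let $D_f(\kappa)$ be the smallest applicable value among
\begin{equation}\label{eq:D}
\begin{cases}
\infty&\text{in general},\\
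6(n+m)T(K+\log q)&\text{if $f$ is convex piecewise affine of size $q$},\\
5q_1(K+\log q_1),\ \ q_1:=5q_0\kappa^2K,&\text{if $f$ is stagewise of width $q_0$}.
\end{cases}
\end{equation}
For every $\bz$ with $\lambda_f>0$, define the convex $1$-Lipschitz function
\[
F_{\bz}(\omega):=\frac{f(\bar L\bz+R\bar H\omega,\bz)}{\lambda_f\bar\kappa R},\qquad\omega\in\R^{nT}.
\]

\begin{Lemma}\label{lem:count}
The sections of the functions $(F_{\bz}-t)_+$, over all such $\bz$ and all $t\in\R$, form a family of complexity at most $D_f(\bar\kappa)$.
\end{Lemma}
\begin{proof}
Let $\delta=4^{-K}$. Suppose that, for each $k$, the time-$k$ sections $\phi$ of the functions $F_{\bz}$ can be split into at most $e^{D'}$ cells within which $\osc(\phi-\phi')\le3\delta/4$. On $\BB$, the function $(\phi-t)_+$ equals $\max\{\phi-\phi(0),t'\}$ up to a constant, for some $t'\in[-1,1]$. The difference of two such functions has oscillation at most $\osc(\phi-\phi')+|t'-t''|$. Cut $[-1,1]$ into $8\cdot4^K$ intervals of length $\delta/4$. Since $8T4^K\le e^{3K}$, the complexity is at most $D'+3K$. We now fix $k$ and bound $D'$.

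\emph{Piecewise affine case.} The sections have the form
\[
\phi(\zeta)=\sum_r\max_{j\in I_r}\,(p_j^\top\zeta+o_j).
\]
The slopes $p_j$ are fixed, and by \eqref{eq:slopes} they differ by at most $2$ within a group. The offsets $o_j$ are affine functions of $\bz$ and the frozen blocks, that is, of $d=(n+m)T$ real parameters. On $\BB$, a piece whose offset is at least $2$ below the largest offset of its group is dominated by the piece with that largest offset. Up to an additive constant, we may therefore replace $o_j$, for $j\in I_r$, by
\[
\tilde o_j:=\max\Big\{-2,\ \min_{j'\in I_r}(o_j-o_{j'})\Big\}\in[-2,0].
\]
Let $\nu=4q/\delta$. Classify the parameters according to which of the inequalities $o_j-o_{j'}\ge i/\nu$ hold, for all $j,j'$ and all integers $|i|\le2\nu$. Within a class, each $\tilde o_j$ varies by at most $1/\nu$, so $\osc(\phi-\phi')\le2q/\nu=\delta/2$. By Sauer's lemma~\cite{vdvw}, $\ell$ affine inequalities on $\R^d$ define at most $(\ell+1)^{d+1}$ classes. Here $\ell+1\le6q^2\nu=24q^34^K$. Thus $D'=3(d+1)(K+\log q)$ is admissible, and $D'+3K\le6d(K+\log q)$ because $d\ge2$.

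\emph{Stagewise case.} We use the classical fact that a bounded gain forces exponential decay. For $\zeta\in\BB$ let $Y_s=\sum_{i=s}^{T-1}\|\bar A^i\zeta\|^2$. For $s<T$, applying the first block column of $\bar H$ to $\bar A^s\zeta$ gives
\[
Y_s\le\bar\kappa^2\|\bar A^s\zeta\|^2=\bar\kappa^2(Y_s-Y_{s+1}).
\]
Hence $Y_s\le\bar\kappa^2\exp(-s/\bar\kappa^2)$ for all $s\ge0$. Let $s_0=\lfloor5\bar\kappa^2K\rfloor\ge14\bar\kappa^2K/3$. In the $k$-th block column of $\bar H$, replace the blocks $\bar A^s$ with $s\ge s_0$ by zero. On $\BB$ this changes each section by at most $\exp(-7K/3)\le\delta/16$, and so changes $\osc(\phi-\phi')$ by at most $\delta/4$.

The modified slopes still differ by at most $2$ within a group, and at most $q_1=5q_0\bar\kappa^2K$ of them are nonzero. Discard the groups that are now constant. In each other group, merge the pieces of slope zero into one. At most $q_1$ groups and $2q_1$ pieces remain. Classify the sections by locating each remaining $\tilde o_j$ in one of $8\lfloor q_1\rfloor/\delta$ equal subintervals of $[-2,0]$. Within a class, differences of modified sections have oscillation at most $\delta/2$. Thus $D'=2q_1\log(8q_14^K)$ is admissible. Since $K\ge3$ and $q_1\ge15$, we obtain $D'+3K\le5q_1(K+\log q_1)$.
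\end{proof}

\subsection{The guarantee}
Combining the two error bounds gives our main result.

\begin{Theorem}\label{thm:main}
Let the disturbances be i.i.d., and let Assumptions~\ref{ass:convex}, \ref{ass:model} and~\ref{ass:tail} hold. With $\kappa$ and $\sigma$ from \eqref{eq:kappa} and $D=\max\{D_h(\kappa),D_g(\kappa)\}$ from \eqref{eq:D}, choose any radius
\begin{equation}\label{eq:radius}
\varepsilon(\bz)\ge\kappa\gamma\,\sigma(\bz)+\varepsilon_2,\qquad \varepsilon_2:=41\,\kappa R\,\Gamma(D)\sqrt{K/N}.
\end{equation}
Then, with probability at least $1-\alpha$, simultaneously for all $\bz\in\R^{n+mT}$,
\begin{equation}\label{eq:main}
0\le\hat J^{DR}(\bz)-\bar J(\bz)\le2\lambda_h\varepsilon(\bz),\qquad
0\le\hat C^{DR}(\bz)-\bar C(\bz)\le\frac{2\lambda_g\varepsilon(\bz)}{\sqrt\beta}.
\end{equation}
On this event, at every time $\tau$, every optimizer $\bz^*$ of \eqref{eq:dr} is feasible for \eqref{eq:true} and satisfies $\bar J(\bz^*)\le\hat J^{DR}(\bz^*)$. Moreover,
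\begin{equation}\label{eq:oracle}
\hat J^{DR}(\bz^*)\le\inf\big\{\bar J(\bz)+2\lambda_h\varepsilon(\bz):\ \bz\in\mathcal Z_\tau,\ \bar C(\bz)+2\lambda_g\varepsilon(\bz)/\sqrt\beta\le0\big\}.
\end{equation}
The term $\varepsilon_2$ obeys the bounds \eqref{eq:rates}.
\end{Theorem}
\begin{proof}
Let $P$ be the law of $\pi(w)/R$ and $P_M$ the empirical law of the $\pi(w^i)/R$. Apply Lemma~\ref{lem:onestep} to the families of Lemma~\ref{lem:count} for $h$ and for $g$. These families and the bounds $D_f(\bar\kappa)$ are deterministic. Intersect the two resulting events with the event of Assumption~\ref{ass:model} and with $\{\max_i\|w^i\|\le R\}$. The intersection has probability at least $1-2\alpha/8-\alpha/2-\alpha/4=1-\alpha$. On it, $\bar\kappa\le\kappa$, and hence $\Gamma(D_f(\bar\kappa))\le\Gamma(D)$.

Let $(f,\beta')$ be $(h,1)$ or $(g,\beta)$, and fix $\bz$. If $\lambda_f=0$ there is nothing to prove. Otherwise we move from $\PP_{\by|\bz}$ to $\hat\PP(\bz)$ in three steps and bound the change in $\rho_{\beta'}(f(\cdot,\bz))$ at each.

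First, replace each future disturbance $w_k$ by $\pi(w_k)$. By \eqref{eq:R}, this changes $\by$ by at most $\kappa R\sqrt{T/M}$ in root mean square. By \eqref{eq:lip}, the change in $\rho_{\beta'}$ is at most $\lambda_f\kappa R/\sqrt{\beta'N}$.

Second, replace $P^{\otimes T}$ by $P_M^{\otimes T}$. Since $\pi(w^i)=w^i$, the resulting law of $\by$ is $\bar\PP(\bz)$. Lemma~\ref{lem:tensor} applies to $F_{\bz}$ with $\eta=14\Gamma(D)\sqrt{K/M}$ and $\eta'=2^{2-K}\le\beta/M$. The change is at most
\[
\lambda_f\kappa R\Big(\frac{40\,\Gamma(D)\sqrt K}{\sqrt{\beta'N}}+\frac1N\Big).
\]

Third, replace $\bar\PP(\bz)$ by $\hat\PP(\bz)$. By Lemma~\ref{lem:model} and \eqref{eq:lip}, the change is at most $\lambda_f\kappa\gamma\sigma(\bz)/\sqrt{\beta'}$.

Since $\Gamma(D)\sqrt K\ge2$, the three bounds add up to
\begin{equation}\label{eq:dev}
\big|\rho_{\beta'}^{\PP_{\by|\bz}}(f(\cdot,\bz))-\rho_{\beta'}^{\hat\PP(\bz)}(f(\cdot,\bz))\big|\le\lambda_f\varepsilon(\bz)/\sqrt{\beta'} .
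\end{equation}
By Lemma~\ref{lem:reg}, the supremum over the ball of radius $\sqrt{\beta'}\varepsilon(\bz)$ exceeds the value at its center by exactly the right-hand side of \eqref{eq:dev}. This proves \eqref{eq:main}, and with it the first two claims on $\bz^*$. Every $\bz$ in \eqref{eq:oracle} is feasible for \eqref{eq:dr} by \eqref{eq:main}, which gives \eqref{eq:oracle}. Finally, \eqref{eq:rates} follows from \eqref{eq:Gamma} and \eqref{eq:D}.
\end{proof}

With informative data the model-error term has the same scaling. Suppose that the estimate of Lemma~\ref{lem:ls} is used, with $G\succeq I$ and $V\succeq cMI$ for some $c>0$. These conditions can be checked on the data. Then
\[
\kappa\gamma\,\sigma(\bz)\le\frac{\kappa\gamma}{\sqrt{cN}}\Big(\frac1T\sum_{k=0}^{T-1}\E_{\bi}\|\hat v_k-v^{i_k}\|^2\Big)^{1/2}.
\]
Here $\gamma$ grows only logarithmically with $\|G\|$, and the last factor is the root mean square distance \emph{per step} between predicted and recorded state-input pairs. For an arbitrary given model, we do not claim that this term is smaller than its counterpart in~\cite{msl}.

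The center $\hat\PP(\bz)$ has up to $M^T$ atoms. The next theorem replaces it by polynomially many simulated trajectories, which require no further data.

\begin{Theorem}\label{thm:tractable}
In the setting of Theorem~\ref{thm:main}, let $h$ and $g$ be convex piecewise affine of size at most $q$. Draw, once, independent uniform index sequences $\bi_1,\dots,\bi_S$, where
\[
S\ge\frac{2M}\beta\Big(6(n+m)T(K+\log q)+\log\frac4\alpha\Big).
\]
Use the empirical law of the $\hat\by^{\bi_s}(\bz)$ as the center, with the radius
\[
\varepsilon(\bz)=\kappa\gamma\,\sigma(\bz)+\varepsilon_2+\varepsilon_3,\qquad \varepsilon_3:=2\|\hat H\|\max_i\|\hat w^i\|/\sqrt N .
\]
Then \eqref{eq:main} and its consequences hold with probability at least $1-2\alpha$, and \eqref{eq:dr} is equivalent to
\begin{equation}\label{eq:socp}
\begin{aligned}
\min_{\bz\in\mathcal Z_\tau,\ t\in\R}\quad&\lambda_h\varepsilon(\bz)+\frac1S\sum_{s=1}^Sh(\hat\by^{\bi_s}(\bz),\bz)\\
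\text{s.t.}\quad&\sqrt\beta\,\lambda_g\varepsilon(\bz)+\beta t+\frac1S\sum_{s=1}^S\big(g(\hat\by^{\bi_s}(\bz),\bz)-t\big)_+\le0 .
\end{aligned}
\end{equation}
For polyhedral $\mathcal Z_\tau$ this is a second-order cone program.
\end{Theorem}
\begin{proof}
Condition on the data and let $\hat R=\|\hat H\|\sqrt T\max_i\|\hat w^i\|$. If $\lambda_f\hat R=0$, the simulation causes no error for $f$. Otherwise write $\hat\by^{\bi}(\bz)=\hat L\bz+\hat R\zeta^{\bi}$, with $\zeta^{\bi}$ in the unit ball of $\R^{nT}$. On that ball consider the functions
\[
\zeta\mapsto\Big(\frac{f(\hat L\bz+\hat R\zeta,\bz)}{\lambda_f\hat R}-t\Big)_+,\qquad\bz\in\R^{n+mT},\quad t\in\R .
\]
Each has oscillation at most $2$. The count for the piecewise affine case in Lemma~\ref{lem:count} does not depend on the dimension of $\zeta$, and the offsets now have $n+mT\le(n+m)T$ parameters. So this family has complexity at most $6(n+m)T(K+\log q)$.

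Choose one function in each cell. By Hoeffding's inequality, its average over the $S$ draws deviates from its mean by more than $\sqrt{\beta/M}$ with probability at most $2\exp(-S\beta/(2M))$. Take a union bound over the cells and over $f\in\{h,g\}$. With probability at least $1-\alpha$, all functions in both families deviate by at most $\sqrt{\beta/M}+4^{-K}\le2\sqrt{\beta/M}$.

By the definition of $\rho_{\beta'}$, changing the center therefore changes $\rho_{\beta'}(f(\cdot,\bz))$ by at most
\[
2\lambda_f\hat R\sqrt{\beta/M}\,/\beta'\le\lambda_f\varepsilon_3/\sqrt{\beta'},\qquad\beta'\in\{\beta,1\}.
\]
Thus \eqref{eq:dev} holds for the new center and radius, and the guarantee follows as before. Lemma~\ref{lem:reg} gives \eqref{eq:socp}. Epigraph variables make all its terms linear, except for the norm $\sigma(\bz)$.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
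The example of \cite{msl} has two states, $\|\bar A\|<0.98$, an $\ell_1$ tracking cost and a joint constraint over the horizon. Hence $\chi=0$, $\bar\kappa\le50$, $\lambda_h=\sqrt T$ and $\lambda_g=1$. The sampling term in~\cite{msl} is of order $N^{-1/10}$ for $T=5$, and $N^{-1/(2T)}$ for general $T\ge2$. Ours is $\tilde O(N^{-1/2})$ for every $T$, once the model is accurate enough that $\kappa\le2\bar\kappa$. Its contribution to the certified cost per step is $\tilde O(M^{-1/2})$, which depends on the data only through the number of transitions. These are comparisons of rates. Our constants are not optimized, and we report no simulations.

We next show that such a rate cannot be obtained by recalibrating the radius alone.

\begin{Theorem}\label{thm:center}
Let $n=m=1$, and let $\bar A=0$ and $\bar B=1$ be known. Let $w$ be uniform on $\{-1,1\}$, $h=\|\by\|_1$, $g\equiv-1$, and $\mathcal Z_\tau=\{x_0=0,\ \|\bu\|_\infty\le1\}$. Center the ball on the $N$ predicted trajectories of~\cite{msl}, computed with the exact model. With probability at least $1-12/T$ the following holds. For every radius function, possibly data-dependent, that is smaller than $\sqrt{T/(12N)}$ on $\mathcal Z_\tau$, the distributionally robust optimal value is strictly below the true cost of every feasible decision.
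\end{Theorem}
\begin{proof}
For $|u|\le1$ and $w=\pm1$ we have $|u+w|=1+uw$. So $\bar J\equiv T$ on $\mathcal Z_\tau$. Let $\bar w_k$ be the average of the $N$ disturbances recorded at time $k$, and let $X=\sum_k|\bar w_k|$. By Lemma~\ref{lem:reg}, the robust objective equals
\[
T+\sum_ku_k\bar w_k+\sqrt T\,\varepsilon(\bz).
\]
At $u_k=-\operatorname{sign}\bar w_k$ it is smaller than $T-X+T/\sqrt{12N}$. Since $\E\bar w_k^2=1/N$ and $\E\bar w_k^4\le3/N^2$, H\"older's inequality gives $\E X\ge T/\sqrt{3N}$. Also $\operatorname{Var}X\le T/N$. By Chebyshev's inequality, $X\ge T/\sqrt{12N}$ with probability at least $1-12/T$.
\end{proof}

The last result applies to all methods, including randomized ones and those that choose the experimental inputs adaptively. Its proof uses the arguments of Assouad and Le Cam; see~\cite{tsybakov}.

\begin{Theorem}\label{thm:lower}
Let $\bar A=0$ and $\bar B$ be known, and let $M=NT$ transitions be observed.
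\begin{enumerate}
\item[(i)] Let $1\le p\le\min\{mT,NT\}$ be an integer, $g\equiv-1$ and $\mathcal Z_\tau=\{x_0=0,\ \|\bu\|_\infty\le1\}$. There is a stagewise cost $h$ of width $2p$ and size $2pT$, with $\lambda_h\le1$, such that for every method returning $\hat\bz\in\mathcal Z_\tau$, some law $\PP_w$ on $\BB$ gives
\[
\PP\Big\{\bar J(\hat\bz)-\bar J_\tau\ge\frac{p^{1/2-2/n}}{192\sqrt N}\Big\}\ge\frac15 .
\]
\item[(ii)] Let $n=1$, $\bz=0$, $g=\max_{1\le k\le T}x_k$ and $N\ge1/\beta$. For every estimator $\hat C$, some law $\PP_w$ on $\{0,1\}$ gives
\[
\PP\Big\{|\hat C-\bar C(0)|\ge\frac1{16\sqrt{\beta N}}\Big\}\ge\frac3{10}.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Since the dynamics are known, the output of a method is a function of $w^1,\dots,w^M$ and of independent randomness.

(i) Let $r=(2p)^{-1/n}$. By a volume comparison, $\BB$ contains $2p$ points at mutual distance at least $r$. Label them $e_{j,\varsigma}$, with $j\le p$ and $\varsigma=\pm1$. Let $\bu_{(j)}$ be the $j$-th scalar entry of $\bu$, and set
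\[
\ell(w,\bu)=\max_{j,\varsigma}\Big(e_{j,\varsigma}^\top w-\frac{\|e_{j,\varsigma}\|^2}2+\frac{r^2}4\varsigma\bu_{(j)}\Big),\qquad
h(\by,\bz)=\frac1{\sqrt T}\sum_{k=0}^{T-1}\ell(x_{k+1}-\bar Bu_k,\bu).
\]
This cost has the stated width and size, and $\lambda_h\le1$. Note that $e^\top w-\|e\|^2/2=(\|w\|^2-\|w-e\|^2)/2$. Hence, for $w=e_{j,\varsigma}$ and $\|\bu\|_\infty\le1$, the maximum is attained by the piece $(j,\varsigma)$.

Let $\delta=\frac14\sqrt{p/M}\le\frac14$. For $s\in\{-1,1\}^p$, let $P^s$ give mass $(1-\delta\varsigma s_j)/(2p)$ to $e_{j,\varsigma}$. Under $P^s$,
\[
\bar J(\hat\bz)-\bar J_\tau=\frac{\sqrt T\,r^2\delta}4\,Y,\qquad Y:=\frac1p\sum_{j=1}^p(1-s_j\hat\bu_{(j)})\in[0,2].
\]
If $s$ and $s'$ differ in one entry, the relative entropy of the two $M$-fold product laws is
\[
\frac{M\delta}p\log\frac{1+\delta}{1-\delta}\le\frac{8M\delta^2}{3p}=\frac16 .
\]
By Pinsker's inequality their total variation distance is at most $1/3$. Pairing the sign vectors that differ in entry $j$ shows that $\E[s_j\hat\bu_{(j)}]\le1/3$ when $s$ is uniform. So $\E Y\ge2/3$ for some $s$, and for that $s$ we have $\PP\{Y\ge1/3\}\ge1/5$. Finally,
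\[
\frac{\sqrt T\,r^2\delta}{12}=\frac{2^{-2/n}p^{1/2-2/n}}{48\sqrt N}\ge\frac{p^{1/2-2/n}}{192\sqrt N}.
\]

(ii) Let $\vartheta=\PP\{w=1\}\le\vartheta_0:=\beta/(2T)$. Then $\bar C(0)=(1-(1-\vartheta)^T)/\beta$, and the derivative of this expression in $\vartheta$ is at least $T/(2\beta)$. Compare $\vartheta_0$ with $\vartheta_1=(1-\delta)\vartheta_0$, where $\delta=1/(2\sqrt{\beta N})$. The two values of $\bar C(0)$ differ by at least $\delta/4$. Moreover,
\[
M\,\mathrm{kl}(\vartheta_1,\vartheta_0)\le\frac{M\vartheta_0\delta^2}{1-\vartheta_0}\le\frac14,
\]
so the laws of the data are at total variation distance at most $8^{-1/2}$. Under one of them, the error is at least $\delta/8$ with probability at least $(1-8^{-1/2})/2\ge3/10$.
\end{proof}

In the setting of part~(i), $\gamma=0$ and $\kappa=R=1$, so \eqref{eq:oracle} bounds the excess of our certificate over $\bar J_\tau$ by $2\varepsilon_2$. Conversely, any certificate that is valid with probability $1-\alpha$ exceeds $\bar J_\tau$ by at least the amount in part~(i) with probability at least $1/5-\alpha$, for some disturbance law. Take $p=1$ if $n\le4$ and $p=\min\{mT,NT\}$ otherwise. For fixed $n$ and $\alpha<1/5$, the best possible worst-case excess over these problems is therefore
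\[
\min\{mT,NT\}^{(1/2-2/n)_+}\,N^{-1/2},
\]
up to constants and logarithms. Other values of $p$ show that the power of $q_0$ in \eqref{eq:rates} is also optimal. Part~(ii) shows the same for the factor $\beta^{-1/2}$ in \eqref{eq:main}.

\section{Conclusions}\label{sec:conclusions}
For i.i.d.\ light-tailed disturbances and convex piecewise affine cost and constraint functions, resampling one-step residuals reduces the sampling term of the DRMPC radius to order $T^{(1/2-2/n)_+}N^{-1/2}$, up to logarithms and for fixed dimensions and gain. No method achieves a smaller exponent of $T$, and balls centered on the recorded trajectories can require the exponent $1/2$. The guarantee holds for all decisions at once, allows the model to be identified from the same data, and is attained by a convex program of polynomial size. Like that of~\cite{msl}, it concerns the plan computed at each step, and it does not establish recursive feasibility or closed-loop stability. The optimal dependence on the gain and on the model error also remains open.

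\end{document}
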